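\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\OPT}{OPT}

\title{A First-Order Rate of $\tO(n^2+n/\epsilon)$ for Optimal Transport,\\ and Nearly Linear Time for Several Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We lower the complexity of entropic first-order methods for optimal transport (OT) from $\tO(n^2/\epsilon)$ to $\tO(n^2+n/\epsilon)$, for marginals on $n$ points and additive error $\epsilon$. Our accelerated gradient method takes $\tO(1/\epsilon)$ iterations, as earlier methods do, but apart from a total overhead of $\tO(n^2)$ each iteration costs only $\tO(n)$. The main device is a sparse set of temporary quadratic penalties. The energy released when they are removed pays for tracking which entries of the plan are nonzero. With $k$ marginals the same algorithm needs $\tO(n^k+n^{\lceil k/2\rceil}/\epsilon)$ operations. For $k\geq3$, the best previous bound for an algorithm of any kind was $\tO(n^k\min\{1/\epsilon,\sqrt n\})$. For fixed $k$ and small $\epsilon\geq n^{-\lfloor k/2\rfloor}$, our bound is optimal up to logarithmic factors. For two uniform marginals, a variant of the method converges linearly, at a cost of $n^2\log^{\OO(1)}n$ per bit of accuracy.
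\end{abstract}

\section{Introduction}
Optimal transport asks for the cheapest coupling of given probability distributions. Section~\ref{sec:ot} fixes the problem and the notion of approximation. Section~\ref{sec:lit} describes the known algorithms and places our results among them.

\subsection{Optimal Transport}\label{sec:ot}
Let $k,n\geq2$, let $p_1,\dots,p_k$ be probability vectors in $\mathbb{R}^n$, and let $C$ be a nonnegative array indexed by $[n]^k$. The OT problem is
\begin{equation}\label{eq:ot}
\OPT(C):=\min_{X\in\U}\ip{C}{X},
\end{equation}
where $\U$ consists of the nonnegative arrays whose $k$ marginals are $p_1,\dots,p_k$. The classical problem is the case $k=2$, and the case $k\geq3$ is called \emph{multimarginal} OT. An \emph{$\epsilon$-solution} is an $X\in\U$ with $\ip{C}{X}\leq\OPT(C)+\epsilon$. In this introduction the largest cost $\|C\|_\infty$ is scaled to one and $k$ is fixed.

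A common route to an $\epsilon$-solution \cite{cuturi,awr} passes through the \emph{entropic OT} problem
\begin{equation}\label{eq:eot}
\min_{X\in\U}\ip{C}{X}-\eta H(X),\qquad H(X)=-\sum_eX_e\ln X_e,
\end{equation}
with $\eta$ slightly smaller than $\epsilon$. One runs an iterative method on the dual of \eqref{eq:eot} and then repairs the marginals. We take this route too, with a shifted entropy that lets entries of the plan vanish.

\begin{table}[ht]
\caption{Operations needed for an $\epsilon$-solution, without logarithmic factors. The last column names any linear solver or non-diagonal preconditioner on which the method relies.}
\label{tab:rates}
\centering\small
\begin{tabular}{llll}
\toprule
Marginals & Algorithm & Order of Complexity & Relies On\\
\midrule
$k=2$ & Sinkhorn \cite{cuturi,dgk} & $n^2/\epsilon^2$ & --\\
 & Packing LP \cite{bjks,quanrud} & $n^2/\epsilon$ & --\\
 & Dual extrapolation \cite{jst} & $n^2/\epsilon$ & --\\
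 & PDASMD \cite{lxh} & $n^2/\epsilon$ & --\\
 & Entropic extragradient \cite{extragrad} & $n^2/\epsilon$ & --\\
 & Interior point \cite{brand} & $n^2$ & Laplacian solver\\
 & Descent in cut coordinates \cite{wice} & $n^2$ & congestion approximator\\
 & \textbf{This paper} & $\boldsymbol{n^2+n/\epsilon}$ & --\\
\midrule
$k\geq3$ & Sinkhorn \cite{lhcj} & $n^k/\epsilon^2$ & --\\
 & Accelerated Sinkhorn \cite{lhcj} & $n^{k+1/3}/\epsilon^{4/3}$ & --\\
 & Alternating minimization \cite{tdgu} & $n^{k+1/2}/\epsilon$ & --\\
 & Box-simplex, packing LP \cite{augustino} & $n^k/\epsilon$ & --\\
 & Interior point \cite{ls,augustino} & $n^{k+1/2}$ & linear solver\\
 & \textbf{This paper} & $\boldsymbol{n^k+n^{\lceil k/2\rceil}/\epsilon}$ & --\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Literature Review}\label{sec:lit}
Table~\ref{tab:rates} collects the relevant bounds. They come from three lines of work.
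\begin{itemize}[leftmargin=*]
\item \emph{First-order methods for two marginals.} Luo, Xie and Huo \cite{lxh} applied accelerated, variance-reduced mirror descent (PDASMD) to the dual of \eqref{eq:eot} and obtained $\tO(n^2/\epsilon)$. Theorem~2 of their paper is the result that we improve. The same rate is reached in \cite{bjks,quanrud,jst,extragrad}, and \cite{jst} attains it with parallel depth $\tO(1/\epsilon)$. Each of these bounds pays for about $1/\epsilon$ sweeps over the cost matrix. Schmitzer \cite{schmitzer} avoids full sweeps in practice by truncating the kernel, but we know of no worst-case improvement of the rate from that technique.

\item \emph{Network flow methods.} For $k=2$, problem \eqref{eq:ot} is a minimum-cost flow problem. The interior point method of \cite{brand} solves it to high accuracy in $\tO(n^2)$ time; see also \cite{chen,hjs} and the parallel algorithm of \cite{parallel}. Wice \cite{wice} recently obtained nearly linear time on all graphs by taking gradient steps in the coordinates of a congestion approximator. These methods depend on the graph structure of the problem.

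\item \emph{Multimarginal methods.} For $k\geq3$ the problem is not a flow problem \cite{lhcj}. Augustino et al.\ \cite{augustino} improved the bounds of \cite{lhcj,tdgu} to $\tO(n^k/\epsilon)$, and observed that the method of Lee and Sidford \cite{ls} gives $\tO(n^{k+1/2})$. They also showed that a randomized algorithm must read $\Omega(n^k/\log^2n)$ costs to output an $\epsilon$-solution, already for a small constant $\epsilon$.
\end{itemize}

For $k\geq3$, our bound is the first we know of that is nearly linear in the input size at polynomially small $\epsilon$. Throughout the range $\epsilon\geq n^{-\lfloor k/2\rfloor}$ it saves a factor $\min\{1/\epsilon,\sqrt n\}$, up to logarithms, over all previous algorithms. For $k=2$ it saves a factor $\min\{1/\epsilon,n\}$ over \cite{lxh} and the other methods of the first group. It matches the flow algorithms when $\epsilon\geq1/n$, but does not beat their running time.

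\paragraph{Our Contribution}
\begin{itemize}[leftmargin=*]
\item We give an accelerated primal-dual method that finds an $\epsilon$-solution with $\tO(n^k+n^{\lceil k/2\rceil}/\epsilon)$ expected operations and $\tO(1/\epsilon)$ expected depth (Theorem~\ref{thm:main}). It is built from gradients, clipping, sampling and sorting. Its output is always an $\epsilon$-solution and comes with a dual certificate, whereas the accuracy in \cite{lxh} holds in expectation.
\item For two marginals whose masses are multiples of $1/M$, we replace $1/\epsilon$ by $M$ at the price of a factor $\log(1/\epsilon)$ (Corollary~\ref{cor:rational}).
\end{itemize}

\paragraph{Paper Organization}
Section~\ref{sec:alg} contains the algorithm and the two theorems. Section~\ref{sec:rational} treats rational marginals, and Section~\ref{sec:disc} lists limitations and open questions. All proofs are in the appendices.

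\section{Primal-Dual Accelerated Lazy Gradient Descent (PDALGD)}\label{sec:alg}
We first design a routine, PDALGD, that halves a known bound on the duality gap. Calling it repeatedly then solves OT.

\subsection{Definition and Notation}
Let $E=[n]^k$ be the set of \emph{entries}, $N=n^k$ their number, and $V=[k]\times[n]$ the set of dual \emph{coordinates}. We identify an entry $e=(e_1,\dots,e_k)$ with the set $\{(1,e_1),\dots,(k,e_k)\}\subseteq V$, so each coordinate lies in $N/n$ entries. Define $A$ by $(Ax)_a=\sum_{e\ni a}x_e$, and let $b\in\mathbb{R}^V$ be the concatenation of $p_1,\dots,p_k$. Then $\U=\{x\geq0:Ax=b\}$. By weak duality, $A^Ty\leq c$ implies $\ip{b}{y}\leq\OPT(c)$.

We write $r_+=\max\{r,0\}$. Products and quotients of vectors are coordinatewise. We use the weights and inner product
\[
\nu_a=b_a+1/n,\qquad \ip{v}{v'}_\nu=\sum_a\nu_av_av'_a,\qquad \|v\|_\nu^2=\ip{v}{v}_\nu .
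\]
The weights sum to $2$ on each of the $k$ blocks of $V$, and $\nu_a\leq3/2$.

Arithmetic operations, comparisons, exponentials, memory accesses and random draws have unit cost. Depth refers to the PRAM with these operations. The notation $\tO$ hides a polynomial in $k$ and $\log(n\|C\|_\infty/\epsilon)$.

\begin{definition}[Lines]
The first $\lceil k/2\rceil$ coordinates of an entry form its \emph{row}, and the others form its \emph{column}. Rows and columns are both called \emph{lines}. Their total number is $D=n^{\lceil k/2\rceil}+n^{\lfloor k/2\rfloor}$.
\end{definition}
Note that $|V|=kn\leq D\leq N$. For $k=2$ the lines are the usual $2n$ rows and columns.

We use the following variant of the rounding procedures in \cite{awr,lhcj}. A proof is included in Appendix~\ref{app:round}.
\begin{lemma}[Rounding]\label{lem:round}
From any $x\in\mathbb{R}_+^E$ one can compute $\mathrm{Round}(x)\in\U$ with $\OO(kN)$ operations and depth $\OO(\log N)$, such that every $c\in\mathbb{R}^E_+$ satisfies
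$\ip{c}{\mathrm{Round}(x)}\leq\ip{c}{x}+\|c\|_\infty\|Ax-b\|_1$.
\end{lemma}

\subsection{General Formulation and PDALGD Algorithm}
The routine receives reduced costs $c$ and two numbers $R,\Delta$ with the following property.
\begin{assumption}[Warm start]\label{ass:warm}
$c\in[0,R]^E$, $0<\Delta\leq R$, and $\OPT(c)\leq\Delta$.
\end{assumption}
Its parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\Lambda=\lceil\log_2(8N)\rceil,\qquad \gamma=\frac{\Delta}{32\Lambda},\qquad \eta=\frac{\gamma}{\Lambda},\qquad \sigma=\frac{\eta}{16k},\qquad T=\Big\lceil\frac{128k^2R}{\sigma}\Big\rceil,\\
\beta=\frac{64}{T},\qquad L=\lceil\log_2(NT)\rceil,\qquad \mu=\frac{\Delta}{32NL^2},\qquad K=10^5DL^5 .
\end{gathered}
\end{equation}
The dual iterates stay in the box $Y=[-2kR,2R]^V$.

Draw independent integers $\zeta_e\geq0$ with $\Pr[\zeta_e\geq j]=2^{-j}$. The perturbed costs and the \emph{slacks} are
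\[
\tilde c_e=c_e+\Delta/8-4\gamma\zeta_e,\qquad s(y)=\tilde c-A^Ty .
\]
We penalize small slacks by the convex function $\psi$, where
\[
\chi(s)=\frac1N\Big(e^{(\gamma-s)_+/\eta}-1\Big),\qquad \psi(s)=\int_s^\infty\chi(r)\,dr .
\]
Minimizing $\sum_e\psi(s_e(y))-\ip{b}{y}$ is the dual of \eqref{eq:eot} with cost $\tilde c$ and with $H(X+\one/N)$ in place of $H(X)$. An entry with slack at least $\gamma$ contributes nothing to the gradient. We store such entries in batches, so that we need not look at them in each iteration.

\begin{definition}[Batch]\label{def:batch}
A batch is created at a point $y^G$ from a nonempty set $G\subseteq E$ whose slacks at $y^G$ lie in $[\theta_G,2\theta_G)$. Here $\theta_G\in\{2\gamma,4\gamma,8\gamma,\dots\}$ is its \emph{scale}. The batch \emph{holds} each entry of $G$ until that entry is evicted or the batch is dissolved. The symbol $G$ always denotes the original set.

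The \emph{displacements} of a row $i$ and a column $j$ are
\[
d_i(y)=\sum_{a\in i}(y_a-y^G_a),\qquad d_j(y)=-\sum_{a\in j}(y_a-y_a^G).
\]
The \emph{compression} of an entry $e\in G$ with row $i$ and column $j$ is
\[
\xi^G_e(y)=\frac{s_e(y^G)-s_e(y)}{\theta_G}=\frac{d_i(y)-d_j(y)}{\theta_G}.
\]
At creation, a sample $S_G$ is drawn by keeping each entry of $G$ independently with probability $\pi_G=\min\{1,K/|G|\}$. A sampled entry that the batch still holds is called a \emph{spring} of \emph{weight} $\mu/\pi_G$.
\end{definition}

Each batch also has a family of \emph{clusters}, which are possibly overlapping sets of lines. Every held entry is assigned to one cluster that contains both its row and its column. Initially there is a single cluster, consisting of all lines. The \emph{spread} of a cluster at $y$ is the largest displacement of its lines minus the smallest.

\begin{definition}[Split]\label{def:split}
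To split a cluster $Q$, take the interval spanned by its displacements and cut the middle third into $8L^2$ equal half-open windows. A window divides $Q$ into the set $J$ of lines inside it and the two sets of lines on either side. Name the latter $I$ and $I'$ so that $|I|\leq|I'|$. Choose the first window with $|J|\leq|I|/(4L)$; Lemma~\ref{lem:cluster} shows that there is one. Replace $Q$ by $I'\cup J$ and create the new cluster $I\cup J$. An entry assigned to $Q$
\begin{itemize}[noitemsep]
\item stays in the old cluster if neither of its lines is in $I$;
\item is \emph{evicted} from the batch if it has one line in $I$ and the other in $I'$;
\item moves to the new cluster otherwise.
\end{itemize}
\end{definition}

The objective in iteration $t$ is the entropic dual plus the energy of the current springs:
\begin{equation}\label{eq:Phi}
\Phi_t(y)=\sum_{e\in E}\psi(s_e(y))-\ip{b}{y}+\sum_{\text{springs }(e,G)}\frac{\mu}{2\pi_G}\,\xi_e^G(y)_+^2 .
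\end{equation}
It is convex and continuously differentiable. Its gradient is $A\,x^{(t)}(y)-b$, where
\begin{equation}\label{eq:x}
x^{(t)}_e(y)=\chi(s_e(y))+
\begin{cases}
\dfrac{\mu}{\pi_G\theta_G}\,\xi^G_e(y)_+&\text{if $e$ is a spring of a batch $G$},\\[4pt]
0&\text{otherwise}.
\end{cases}
\end{equation}
Algorithm~\ref{alg:one} gives the full routine. The batches and springs ``of iteration $t$'' are those present after Step~5.

\begin{algorithm}[ht]
\caption{PDALGD$(c,R,\Delta)$}\label{alg:one}
\begin{algorithmic}[1]
\STATE Draw $\zeta$, set $y_0=w_0=0$, and start with no batches.
\FOR{$t=0,\dots,T-1$}
\STATE In each batch $G$, split once every cluster whose spread at $y_t$ exceeds $\theta_G/4$.
\STATE Let $2^h$ be the largest power of two dividing $t$, with $h=\infty$ for $t=0$. Dissolve all batches of level less than $h$.
\STATE Compute $s_e(y_t)$ for every entry not held by a batch. Those with slack below $2\gamma$ are \emph{active}. Group the others by scale into new batches of \emph{level} $h$, created at $y_t$.
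\STATE $z_t\leftarrow y_t+(1-\beta)w_t$;\quad $x_t\leftarrow x^{(t)}(z_t)$;\quad $g_t\leftarrow Ax_t-b$.
\STATE $\hat w\leftarrow(1-\beta)w_t-\sigma g_t/\nu$.
\STATE Clip $\hat w$ to the box $[-\sigma,\sigma/k]^V\cap(Y-y_t)$ to get $w_{t+1}$, and set $y_{t+1}\leftarrow y_t+w_{t+1}$.
\ENDFOR
\STATE $\bar x\leftarrow\frac1T\sum_{t<T}x_t$;\quad $\bar y\leftarrow\frac1T\sum_{t<T}y_{t+1}$.
\STATE \textbf{Output:} $X=\mathrm{Round}(\bar x)$ and $\hat y=\bar y-\frac{\Delta}{8k}\one$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Role of the springs]
An accelerated method may oscillate, and then the same entries may be evicted again and again. The springs limit this. A spring has zero energy when it is created, and removing it while it is compressed lowers the Lyapunov function of the method. That function can fall by only $2\Delta$ in total, so only about $\Delta/\mu$ substantial decreases of slack can occur, up to logarithmic factors. The springs do not harm the answer, because their forces in \eqref{eq:x} are nonnegative. They count as transported mass, and their reduced cost is at most $\Delta/16$.
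\end{remark}

\begin{remark}[Sources of the techniques]
Steps 6--8 are Nesterov's method \cite{nesterov} with a speed limit. Restricting the dual to a box follows \cite{jst}, and ignoring entries of large slack follows \cite{schmitzer}. Updating a slack only after a large relative change is central to robust interior point methods \cite{brand}. Energy arguments for such updates appear in the balancing algorithms of \cite{li,liwice}. The closest idea is that of Wice \cite{wice}, where refreshing a stored tangent lowers an augmented objective. Our splits combine region growing with overlaps \cite{ap} and Hopcroft's smaller-half rule \cite{hopcroft}. The levels are the logarithmic method of \cite{bs}, and the division into rows and columns is a meet-in-the-middle step \cite{hs}. The perturbation $\zeta$ is in the spirit of Clarkson's sampling lemma \cite{clarkson} and of exponential shifts \cite{mpx}.
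\end{remark}

\begin{theorem}\label{thm:one}
Under Assumption~\ref{ass:warm}, the following holds with probability at least $1/2$. The output of Algorithm~\ref{alg:one} satisfies
\begin{equation}\label{eq:cert}
X\in\U,\qquad A^T\hat y\leq c,\qquad \ip{c}{X}-\ip{b}{\hat y}\leq\Delta/2,
\end{equation}
and it is computed with $(N+DT)L^{\OO(1)}$ operations and depth $TL^{\OO(1)}$. The number of iterations is $T=\OO(k^5\log^2(n)\,R/\Delta)$.
\end{theorem}
Appendix~\ref{app:one} proves Theorem~\ref{thm:one}.

\subsection{Applying to Optimal Transport}
To solve \eqref{eq:ot}, we call PDALGD with $\Delta=\|C\|_\infty,\|C\|_\infty/2,\dots$, each time on the reduced costs of the current dual solution. Condition \eqref{eq:cert} is cheap to test, so a failed call is simply repeated. Appendix~\ref{app:main} states this procedure and proves our main result.

\begin{theorem}\label{thm:main}
Let $k,n\geq2$ and $0<\epsilon<\|C\|_\infty$. For arbitrary marginals, Algorithm~\ref{alg:main} returns $X\in\U$ and $y$ with $A^Ty\leq C$ and $\ip{C}{X}-\ip{b}{y}\leq\epsilon$. In particular, $X$ is an $\epsilon$-solution. The expected number of operations is
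\[
\tO\Big(n^k+\frac{n^{\lceil k/2\rceil}\|C\|_\infty}{\epsilon}\Big),\qquad\text{which for $k=2$ is}\qquad \tO\Big(n^2+\frac{n\|C\|_\infty}{\epsilon}\Big).
\]
The expected depth is $\tO(\|C\|_\infty/\epsilon)$.
\end{theorem}

\begin{remark}
When $\|C\|_\infty/\epsilon\leq n^{\lfloor k/2\rfloor}$ the bound is $\tO(n^k)$. For fixed $k$, and $\epsilon/\|C\|_\infty$ below a small constant, this matches the query lower bound of \cite{augustino} up to logarithmic factors.
\end{remark}

\begin{remark}\label{rem:eot}
Every $X\in\U$ has $0\leq H(X)\leq k\ln n$. Hence the output also solves \eqref{eq:eot} to within $2\epsilon$ whenever the regularization parameter is at most $\epsilon/(k\ln n)$. This covers the value $\epsilon/(4\log n)$ used for Theorem~2 of \cite{lxh}.
\end{remark}

\section{PDALGD with Rational Marginals}\label{sec:rational}
The number of iterations in Theorem~\ref{thm:one} depends on the ratio $R/\Delta$. For two marginals with a common denominator $M$, this ratio can be held at $2M$ by capping the reduced costs, as in cost scaling for the assignment problem \cite{gt}. The method then converges linearly.

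\begin{corollary}\label{cor:rational}
Let $k=2$, let $0<\epsilon<\|C\|_\infty$, and suppose that $Mp_1$ and $Mp_2$ are integer vectors. Calls to PDALGD, followed by one rounding to multiples of $1/M$, give an $\epsilon$-solution with
\[
(n^2+nM)\,\log^{\OO(1)}(nM)\,\log(2\|C\|_\infty/\epsilon)
\]
expected operations.
\end{corollary}
The proof is in Appendix~\ref{app:cor}. Uniform marginals have $M=n$, so each halving of their error costs $n^2\log^{\OO(1)}n$ operations.

\section{Discussion and Future Study}\label{sec:disc}
We have shown that the $1/\epsilon$ iterations of an accelerated method for OT need not each pay for the whole cost array. The result is theoretical. The constants and the powers of the logarithms are large (Lemma~\ref{lem:count} has a factor $L^{11}$), and we report no experiments. Reducing these factors is a first direction for further work.

A second direction is entropic OT with regularization much larger than the accuracy. Its solutions are dense, and Remark~\ref{rem:eot} does not cover it.

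A third is high accuracy with $k\geq3$. Corollary~\ref{cor:rational} uses the integrality of the transportation polytope, which fails there. The interior point bound remains better than ours once $\|C\|_\infty/\epsilon$ exceeds $n^{\lfloor k/2\rfloor+1/2}$, and we do not know whether $\tO(n^k)$ is possible at every accuracy.

\appendix

\section{Proof for Lemma \ref{lem:round}}\label{app:round}
\begin{proof}
Let $f_a=\min\{1,b_a/(Ax)_a\}$, with $f_a=1$ if $(Ax)_a=0$, and let $x'_e=x_e\min_{a\in e}f_a$. Then $x'\leq x$ and $Ax'\leq b$. Also
\[
\|x\|_1-\|x'\|_1\leq\sum_ex_e\sum_{a\in e}(1-f_a)=\sum_a(Ax-b)_{a,+}.
\]
Summing over one block of $V$ gives $1-\|x\|_1\leq\sum_a(b-Ax)_{a,+}$. Hence $\tau:=1-\|x'\|_1\leq\|Ax-b\|_1$. The $k$ blocks $\delta_1,\dots,\delta_k$ of $b-Ax'$ are nonnegative and each has mass $\tau$. Return $x'$ if $\tau=0$, and otherwise return $x'+\tau^{1-k}\delta_1\otimes\dots\otimes\delta_k$. The result lies in $\U$, and the added array has mass $\tau$, which gives the cost bound. The bounds on operations and depth are immediate from the formulas.
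\end{proof}

\section{Proof for Theorem \ref{thm:one}}\label{app:one}
We study the batches, the random choices, the convergence and the number of operations in turn. The following consequences of \eqref{eq:par} are used throughout:
\begin{equation}\label{eq:facts}
\Lambda\geq5,\quad 4\gamma\Lambda=\Delta/8,\quad k\sigma=\eta/16,\quad T\geq10^4k^2R/\gamma,\quad NT\leq2^L,\quad L\geq20 .
\end{equation}
For $y,y'\in Y$ we have $\|y-y'\|_\infty\leq3kR$ and $s_e(y)\leq3k^2R$. Step~8 ensures $y_t\in Y$ and $\|w_t\|_\infty\leq\sigma$. So the cube $\B_t=\{y:\|y-y_t\|_\infty\leq\sigma\}$ contains $z_t$ and $y_{t+1}$.

For the analysis, we dissolve all remaining batches at time $T$ and let $\Phi_T$ be \eqref{eq:Phi} without springs. A \emph{stay} is a pair $(e,G)$ with $e\in G$. If $e$ leaves $G$ at time $t$, then $\xi^G_e(y_t)$ is the \emph{exit compression} of the stay. Put
\[
\rho=\frac1{96L^2},\qquad \rho'=\frac{\rho}{32L}.
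\]

\subsection{Batches and Clusters}
The three lemmas of this subsection hold for every outcome of the random choices.

\begin{lemma}[Clusters]\label{lem:cluster}
The window required in Definition~\ref{def:split} exists. Moreover, every batch $G$ has the following properties.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $G$ holds $e$ in iteration $t$, then $|\xi^G_e(y)|\leq1/2$ and $s_e(y)\geq\gamma$ for all $y\in\B_t$. In particular, all exit compressions lie in $[-1/2,1/2]$.
\item An evicted entry has exit compression of absolute value greater than $\rho$.
\item The sum of $|I|$ over all splits in $G$ is at most $3DL$, and the sizes of the clusters of $G$ always sum to at most $2D$.
\item An entry moves to a new cluster at most $2L$ times during its stay.
\end{enumerate}
\end{lemma}
\begin{proof}
Every window has at least one line on each side. Suppose that none of the $8L^2$ windows qualifies. By symmetry we may assume that for at least $4L^2$ of them, $|J|$ exceeds $1/(4L)$ times the number of lines below the window. Passing such a window multiplies the number of lines below by more than $1+1/(4L)$. So $|Q|>(1+1/(4L))^{4L^2}\geq2^L\geq D$, a contradiction.

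(a) We show by induction that in iteration $t$ all spreads at $y_t$ are at most $\theta_G/4$. They are zero at creation. One step changes a displacement by at most $k\sigma$, so it raises a spread to at most $\theta_G/4+2k\sigma\leq3\theta_G/8$. The window of a split lies in the middle third, so both resulting clusters have spread at most $\frac23\cdot\frac38\theta_G=\theta_G/4$. This completes the induction. Both lines of $e$ lie in one cluster, so on $\B_t$ we have $|\xi_e^G|\leq1/4+k\sigma/\theta_G\leq1/2$. Therefore $s_e\geq\theta_G/2\geq\gamma$.

(b) The two lines of the entry lie on opposite sides of a window, whose width exceeds $(\theta_G/4)/(24L^2)=\rho\theta_G$.

(c) Since $|J|\leq|I|\leq|I'|$, we have $|I\cup J|\leq\frac23|Q|$. Consider the sum of $|Q|\log_2|Q|$ over the clusters. It is nonnegative and initially at most $DL$. A split lowers it by at least
\[
|I|\log_2\frac{|Q|}{|I\cup J|}-|J|\log_2|I\cup J|\ \geq\ |I|\log_2\frac32-\frac{|I|}4\ \geq\ \frac{|I|}3 .
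\]
So $\sum|I|\leq3DL$. The total size of the clusters is $D+\sum|J|\leq D+3D/4$.

(d) A cluster never grows, and each move takes the entry to a cluster at most $2/3$ as large. So there are at most $\log_{3/2}D\leq2L$ moves.
\end{proof}

\begin{lemma}[Number of batches]\label{lem:levels}
There are at most $L$ levels and at most $L$ scales. In each iteration there are at most $L^2$ batches.
\end{lemma}
\begin{proof}
The number of levels is at most $\log_2T+2\leq L$. The number of scales is at most $\log_2(3k^2R/\gamma)\leq L$. A batch of finite level $h$ is created at an odd multiple $t$ of $2^h$. It is dissolved by time $t+2^h$, before the next batches of level $h$ are created. Level $\infty$ is used only at $t=0$. So each pair of a level and a scale has at most one batch at a time.
\end{proof}

The trajectory depends on the samples $S_G$, so we cannot treat the set of compressed entries as fixed. Instead we show that it has a short description, however long the batch lives.

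\begin{lemma}[Short description]\label{lem:desc}
For each batch $G$ there is a set $F_G\subseteq G$ such that:
\begin{enumerate}[label=(\alph*),noitemsep]
\item every entry of $F_G$ has exit compression greater than $\rho'$;
\item every entry of $G$ with exit compression greater than $2\rho'$ lies in $F_G$;
\item $F_G$ belongs to a family $\mathcal F_G$ that depends only on the set $G$ and has size at most $e^{10DL^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G$ be dissolved at time $t$, and give each line $\ell$ the label $q_\ell=\lfloor2d_\ell(y_t)/(\rho'\theta_G)\rfloor$. Let $F_G$ consist of the evicted entries with positive exit compression, together with the entries that were never evicted and whose row $i$ and column $j$ satisfy $q_i-q_j\geq3$. An entry that was never evicted has $|q_i-q_j-2\xi^G_e(y_t)/\rho'|<1$. With Lemma~\ref{lem:cluster}(b), this gives (a) and (b).

For (c), number the clusters in order of creation; there are at most $2D$ of them. Record each split by one symbol that names the cluster and says whether $I$ is the lower or the upper side. Follow it by one symbol for each line of $I\cup J$, naming the line and saying whether it is in $I$ or in $J$. A split takes at most $3|I|$ symbols. By Lemma~\ref{lem:cluster}(c), the whole record can be padded with blanks to a word of length $9DL$. Its alphabet has at most $4D+2D+1\leq2^L$ symbols. From $G$ and this word one can replay all the splits. This determines which entries are evicted and the signs of their exit compressions.

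Since $|d_\ell(y_t)|\leq3k^2R$ and $\theta_G\geq2\gamma$, each label lies in a fixed set of at most $6k^2R/(\rho'\gamma)+2\leq2L^3T\leq2^{4L}$ integers. The word and the labels determine $F_G$, so there are at most $2^{9DL^2+4DL}\leq e^{10DL^2}$ possibilities.
\end{proof}

\subsection{The Random Choices}
\begin{lemma}[Good event]\label{lem:good}
With probability at least $1/2$, all of the following hold.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $c_e+4\gamma\leq\tilde c_e\leq c_e+\Delta/8$ for all $e$.
\item Every $y\in Y$ with $s(y)\geq0$ has at most $2DL$ entries with $s_e(y)<2\gamma$.
\item Every batch has $|S_G|\leq2K$. In each iteration, the springs containing any one coordinate have total weight at most $\Delta/(16n)$, so all springs together have weight at most $\Delta/16$.
\item Every batch satisfies $|F_G|\leq\dfrac{2}{\pi_G}|F_G\cap S_G|+\dfrac{22DL^2}{K}|G|$.
\end{enumerate}
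\end{lemma}
\begin{proof}
Part (a) holds if $\zeta_e\leq\Lambda-1$ for all $e$. This fails with probability at most $N2^{-\Lambda}\leq1/8$.

For (b), fix a point $y'$ and condition on the set $W=\{e:s_e(y')<4\gamma\}$. Membership of $e$ in $W$ is an event $\{\zeta_e\geq j_e\}$ for a fixed integer $j_e\geq0$. Given $W$, each $e\in W$ independently has $\zeta_e\geq j_e+1$ with probability $1/2$, and in that case $s_e(y')<0$. Hence
\[
\Pr[s(y')\geq0\text{ and }|W|\geq2DL]\leq2^{-2DL}.
\]
Suppose that $y$ violates (b), and round its coordinates down to multiples of $2\gamma/k$. Every slack increases by an amount in $[0,2\gamma)$, so the rounded point $y'$ has $s(y')\geq0$ and $|W|\geq2DL$. There are at most $T^{kn}\leq2^{DL}$ rounded points. So (b) fails with probability at most $2^{-DL}\leq1/8$.

For (c) and (d), fix a time and a scale at which a batch $G$ may be created, and condition on everything drawn before its sample. This fixes $G$ and $\mathcal F_G$. We claim that, except with probability $2Ne^{-L^2}$,
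\begin{equation}\label{eq:sample}
\begin{gathered}
|S_G|\leq2K,\qquad |\{e\in S_G:e\ni a\}|\leq2\pi_GN/n\quad\text{for all }a\in V,\\
|F|\leq\frac2{\pi_G}|F\cap S_G|+\frac{22DL^2}{K}|G|\quad\text{for all }F\in\mathcal F_G.
\end{gathered}
\end{equation}
This is trivial if $\pi_G=1$. Otherwise $\pi_G=K/|G|\geq K/N$. By Chernoff's inequality, a binomial variable with mean at most $m$ exceeds $2m$ with probability at most $e^{-m/3}$. So the first line of \eqref{eq:sample} fails with probability at most $(kn+1)e^{-K/(3n)}$. For a fixed $F$,
\[
\mathbb{E}\,e^{-|F\cap S_G|}=\big(1-\pi_G(1-1/e)\big)^{|F|}\leq e^{-\pi_G|F|/2}.
\]
By Markov's inequality, $|F\cap S_G|\leq\pi_G|F|/2-11DL^2$ has probability at most $e^{-11DL^2}$. By Lemma~\ref{lem:desc}(c), the second line of \eqref{eq:sample} therefore fails with probability at most $e^{-DL^2}$. The two failure probabilities sum to at most $(kn+2)e^{-L^2}\leq2Ne^{-L^2}$, as claimed.

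There are at most $TL$ pairs of a time and a scale, and $2NTLe^{-L^2}\leq2L2^Le^{-L^2}\leq1/8$. If \eqref{eq:sample} holds for all batches, then (d) holds. Also, by Lemma~\ref{lem:levels}, the springs at one coordinate weigh at most $L^2\cdot2\mu N/n=\Delta/(16n)$. Summing over the first block of $V$ gives the rest of (c). The total failure probability is at most $3/8$.
\end{proof}

\emph{For the rest of this appendix we assume the event of Lemma~\ref{lem:good}.}

\subsection{Convergence}
The entropic dual is smooth only where its marginals are bounded. The speed limit keeps the iterates in that region. Define
\[
m_a(y)=\frac1N\sum_{e\ni a}e^{(\gamma-s_e(y))_+/\eta}=\frac1n+\sum_{e\ni a}\chi(s_e(y)).
\]

\begin{lemma}[Smoothness along the trajectory]\label{lem:smooth}
For all $t<T$ and $y\in\B_t$ we have $m_a(y)\leq4\nu_a$ for every $a$, and $s(y)\geq0$. For all $y,y'\in\B_t$,
\[
\Phi_t(y')\leq\Phi_t(y)+\ip{\nabla\Phi_t(y)}{y'-y}+\frac1{2\sigma}\|y'-y\|_\nu^2 .
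\]
\end{lemma}
\begin{proof}
Let $\lambda=e^{k\sigma/\eta}=e^{1/16}$. A move of at most $\sigma$ in each coordinate changes $m_a$ by a factor of at most $\lambda$. We prove $m_a(y_t)\leq3\lambda^2\nu_a$ by induction. It holds for $t=0$, because $\tilde c\geq4\gamma$ gives $m_a(0)=1/n$. If $m_a(y_t)\leq3\lambda\nu_a$, the bound at $t+1$ is immediate.

Suppose instead that $m_a(y_t)>3\lambda\nu_a$. Then $m_a(z_t)>3\nu_a$. The spring terms in \eqref{eq:x} are nonnegative, so $g_{t,a}\geq m_a(z_t)-\nu_a>2\nu_a$. Hence $\hat w_a<-\sigma$ in Step~7. Since $m_a(y_t)>1/n$, some $e\ni a$ has $s_e(y_t)<\gamma$, and thus
\[
y_{t,a}>\tilde c_e-\gamma-2(k-1)R\geq-2kR+\sigma .
\]
So the boundary of $Y$ does not interfere, and $w_{t+1,a}=-\sigma$. The other $k-1$ coordinates of an entry containing $a$ rise by at most $\sigma/k$ each. No such entry loses slack, so $m_a(y_{t+1})\leq m_a(y_t)$. This completes the induction.

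On $\B_t$ we obtain $m_a\leq3\lambda^3\nu_a\leq4\nu_a\leq6$. A negative slack would force $m_a>e^\Lambda/N\geq8$ for some $a$, so $s\geq0$ on $\B_t$.

Along a segment in $\B_t$ with direction $v$, the derivative of $\Phi_t$ is Lipschitz and piecewise smooth. We use $(A^Tv)_e^2\leq k\sum_{a\in e}v_a^2$, the bound $\theta_G\geq2\gamma$, and Lemma~\ref{lem:good}(c). The second derivative is then almost everywhere at most
\[
k\sum_av_a^2\Big(\frac{m_a}{\eta}+\frac{\Delta}{16n}\cdot\frac1{4\gamma^2}\Big)
\leq k\sum_av_a^2\Big(\frac{4\nu_a}{\eta}+\frac1{2n\eta}\Big)\leq\frac{5k}{\eta}\|v\|_\nu^2\leq\frac1\sigma\|v\|_\nu^2 .\qedhere
\]
\end{proof}

We next describe the effect of clipping. Write $\nu(\hat w-w_{t+1})/\sigma=r_t+r'_t$. Here $r_t$ collects the coordinates clipped by the speed limit and $r'_t$ those clipped by $Y$, with ties assigned to $r_t$. Then
\begin{equation}\label{eq:clip}
\begin{gathered}
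g_t=\frac{\nu}{\sigma}\big((1-\beta)w_t-w_{t+1}\big)-r_t-r'_t,\\
\ip{r_t}{w_{t+1}}\geq\frac\sigma k\|r_t\|_1,\qquad \ip{r'_t}{y_{t+1}-u}\geq0\quad\text{for all }u\in Y.
\end{gathered}
\end{equation}
Let $\Omega$ be the \emph{released energy}. It is the sum of $\frac{\mu}{2\pi_G}\xi_+^2$ over all stays $(e,G)$ with $e\in S_G$, where $\xi$ is the exit compression.

\begin{lemma}[Energy budget]\label{lem:energy}
$\displaystyle\ \Omega+\frac\sigma k\sum_{t<T}\|r_t\|_1+\frac{\beta}{2\sigma}\sum_{t\leq T}\|w_t\|_\nu^2\leq2\Delta$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:smooth} to $z_t$ and $y_{t+1}$, and add the convexity inequality $\Phi_t(z_t)\leq\Phi_t(y_t)+\ip{g_t}{z_t-y_t}$. Then use \eqref{eq:clip} with $u=y_t$:
\begin{align*}
\Phi_t(y_{t+1})-\Phi_t(y_t)&\leq\ip{g_t}{w_{t+1}}+\frac1{2\sigma}\|w_{t+1}-(1-\beta)w_t\|_\nu^2\\
&\leq\frac{(1-\beta)^2\|w_t\|_\nu^2-\|w_{t+1}\|_\nu^2}{2\sigma}-\frac\sigma k\|r_t\|_1 .
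\end{align*}
Springs created at time $t+1$ have zero energy at $y_{t+1}$. So $\Phi_t(y_{t+1})-\Phi_{t+1}(y_{t+1})$ is exactly the energy released at time $t+1$. Summing over $t$, with $(1-\beta)^2\leq1-\beta$ and $w_0=0$, bounds the left side of the lemma by $\Phi_0(0)-\Phi_T(y_T)$. Now $\Phi_0(0)=0$. Since $s(y_T)\geq0$, weak duality gives
\[
-\Phi_T(y_T)\leq\ip{b}{y_T}\leq\OPT(\tilde c)\leq\Delta+\Delta/8 .\qedhere
\]
\end{proof}

\begin{lemma}[Duality gap]\label{lem:gap}
The output of Algorithm~\ref{alg:one} satisfies \eqref{eq:cert}.
\end{lemma}
\begin{proof}
Let $u=-2R\operatorname{sign}(A\bar x-b)\in Y$. Since $\tilde c=s(y_{t+1})+A^Ty_{t+1}$ and $Ax_t=g_t+b$,
\[
\ip{\tilde c}{x_t}-\ip{u}{g_t}-\ip{b}{y_{t+1}}=\ip{s(y_{t+1})}{x_t}+\ip{g_t}{y_{t+1}-u}.
\]
Average over $t$ and apply Lemma~\ref{lem:round} to $\tilde c\in[0,2R]^E$. This gives
\begin{equation}\label{eq:gap}
\ip{\tilde c}{X}-\ip{b}{\bar y}\leq\frac1T\sum_{t<T}\ip{s(y_{t+1})}{x_t}+\frac1T\sum_{t<T}\ip{g_t}{y_{t+1}-u}.
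\end{equation}

\emph{The first sum.} The entropic part of $x_t$ has mass at most $8$, by Lemma~\ref{lem:smooth} summed over one block. It is supported on entries with $s_e(z_t)<\gamma$, so it contributes at most $8\gamma$ to $\ip{s(z_t)}{x_t}$. A spring of weight $\omega$ and compression $\xi>0$ has mass $\omega\xi/\theta_G$ and slack at most $(2-\xi)\theta_G$. It contributes at most $\omega\xi(2-\xi)\leq\omega$. Thus $\ip{s(z_t)}{x_t}\leq8\gamma+\Delta/16$.

Since $\xi\leq1/2$, the springs have total mass at most $\frac{\Delta}{16}\cdot\frac1{4\gamma}=\Lambda/2$. Between $z_t$ and $y_{t+1}$ a slack changes by at most $2k\sigma=\eta/8$, and $\frac\eta8(8+\Lambda/2)\leq\gamma$. Therefore
\[
\ip{s(y_{t+1})}{x_t}\leq9\gamma+\Delta/16 .
\]

\emph{The second sum.} Because $y_{t+1}=y_t+w_{t+1}$ and $w_0=0$, summation by parts gives
\[
\sum_{t<T}\ip{w_t-w_{t+1}}{y_{t+1}-u}_\nu=-\ip{w_T}{y_T-u}_\nu+\sum_{t<T}\ip{w_t}{w_{t+1}}_\nu .
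\]
For every $y\in Y$ we have $|\ip{w_t}{y-u}_\nu|\leq\sigma\cdot3kR\cdot2k=6k^2R\sigma$. By \eqref{eq:clip} and Lemma~\ref{lem:energy},
\begin{align*}
\sum_{t<T}\ip{g_t}{y_{t+1}-u}&\leq3kR\sum_{t<T}\|r_t\|_1+6k^2R(1+\beta T)+\frac1\sigma\sum_{t\leq T}\|w_t\|_\nu^2\\
&\leq\frac{6k^2R\Delta}{\sigma}+390k^2R+\frac{4\Delta}{\beta}
\ \leq\ T\Big(\frac{3\Delta}{64}+4\sigma+\frac{\Delta}{16}\Big).
\end{align*}

We have $4\sigma\leq\gamma$ and $10\gamma\leq\Delta/16$, so the right side of \eqref{eq:gap} is at most $15\Delta/64$. By Lemma~\ref{lem:smooth}, $A^T\bar y\leq\tilde c\leq c+\frac\Delta8\one$, and hence $A^T\hat y\leq c$. Finally $c\leq\tilde c$ and $\ip{b}{\hat y}=\ip{b}{\bar y}-\Delta/8$. The gap in \eqref{eq:cert} is therefore at most $23\Delta/64<\Delta/2$.
\end{proof}

\subsection{Counting Operations}
Let $Z=\sum_G|G|$ be the number of stays. Let $P$ be the number of pairs $(e,t)$ such that $e$ is active in iteration $t$. Lemmas~\ref{lem:good}(b) and~\ref{lem:smooth} give $P\leq2DLT$.

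\begin{lemma}[Number of stays]\label{lem:count}
$Z=\OO(NL^{11}+DTL^4)$.
\end{lemma}
\begin{proof}
Let $Z_\downarrow=\sum_G|F_G|$, and let $Z_\uparrow$ count the evictions with negative exit compression. Every eviction is counted in one of these two numbers.

If an entry leaves a dissolved batch and enters a new one in the same iteration, its level strictly increases. So a maximal sequence of stays linked in this way has length at most $L$. Such a sequence starts at time $0$, or just after an eviction, or just after an iteration in which the entry was active. Hence
\begin{equation}\label{eq:chain}
Z\leq L(N+Z_\uparrow+Z_\downarrow+P).
\end{equation}

To bound $Z_\uparrow$, follow the quantity $\ln\max\{s_e(y_t),\gamma\}$. It ranges over an interval of length at most $\ln(3k^2R/\gamma)\leq L$. For each entry, the time interval $[0,T]$ is divided into its stays and the single steps in which it is active. An active step starts below $\ln(2\gamma)$, so it lowers the quantity by at most $1$. A stay with exit compression $\xi\in[-1/2,1/2]$ changes it by $\ln(1-\vartheta\xi)$, where $\vartheta=\theta_G/s_e(y^G)\in(1/2,1]$. This change is at least $|\xi|/4$ if $\xi\leq0$, and at least $-2\xi$ if $\xi>0$. By Lemmas~\ref{lem:cluster}(b) and~\ref{lem:desc}(b), it is therefore at least $\rho/4$ for a stay counted in $Z_\uparrow$, at least $-1$ for a stay counted in $Z_\downarrow$, and at least $-4\rho'$ for any other stay. Summing over all entries,
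\[
\frac\rho4Z_\uparrow\leq NL+Z_\downarrow+P+4\rho'Z .
\]
Insert this in \eqref{eq:chain}. The coefficient of $Z$ on the right is $16L\rho'/\rho=1/2$, so
\begin{equation}\label{eq:Z}
Z\leq\frac{10L}{\rho}(NL+Z_\downarrow+P)=960L^3(NL+Z_\downarrow+P).
\end{equation}

It remains to bound $Z_\downarrow$. By Lemma~\ref{lem:desc}(a), each entry of $F_G\cap S_G$ releases energy at least $\mu\rho'^2/(2\pi_G)$. Lemmas~\ref{lem:good}(d) and~\ref{lem:energy} then give
\[
Z_\downarrow\leq\frac{4\Omega}{\mu\rho'^2}+\frac{22DL^2}{K}Z\leq\frac{256NL^2}{\rho'^2}+\frac{22}{10^5L^3}Z .
\]
The first term is $\OO(NL^8)$. Since $960\cdot22/10^5<1/2$, the second term can be absorbed into the left side of \eqref{eq:Z}. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The event of Lemma~\ref{lem:good} has probability at least $1/2$, and on it Lemma~\ref{lem:gap} gives \eqref{eq:cert}. The bound on $T$ follows from \eqref{eq:par}. We now implement the algorithm with $(N+Z+P+DT)L^{\OO(1)}$ operations, which suffices by Lemma~\ref{lem:count}. Note that $k\leq L$.

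A batch stores $y^G$, the lists $G$ and $S_G$, and the lines of each cluster. For each entry it records the current cluster, or that the entry was evicted. For each cluster and each of its lines, it keeps an array of the entries of that cluster on that line. An array may also contain stale items, meaning entries that have since left the cluster. Creating and dissolving a batch cost $(|G|+D)L^{\OO(1)}$ by sorting, and at most $TL$ batches are created.

In Step~3, computing the displacements, spreads and windows costs $DL^{\OO(1)}$ per iteration, by Lemmas~\ref{lem:cluster}(c) and~\ref{lem:levels}. To carry out a split, we read the arrays of the lines in $I$ and delete them. They contain every entry that moves or is evicted. We skip the stale items, update the records, and build the arrays of the new cluster by sorting the entries that move. The arrays of $I'\cup J$ in the old cluster are left untouched. Thus each array item is read at most once. Two items are created when a stay begins and two at each move. By Lemma~\ref{lem:cluster}(d), all work on array items costs $ZL^{\OO(1)}$.

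For $t\geq1$, the entries examined in Step~5 are those that were active in the previous iteration and those that have just left a batch. They are available as explicit lists. Including $t=0$, their total number is at most $N+P+Z$.

By Lemma~\ref{lem:cluster}(a), $\chi(s_e(z_t))=0$ for every held entry. So $x_t$ is supported on the active entries and the springs. Step~6 computes it exactly by scanning the active list and the lists $S_G$, which have total length at most $2DL+2KL^2=DL^{\OO(1)}$. Computing $g_t$, updating the iterates and adding $x_t$ to the running sum also cost $DL^{\OO(1)}$. Initialization and the final rounding cost $\OO(kN)$.

Each iteration consists of a constant number of rounds of sorting, prefix sums and independent operations on list items, with all batches and clusters treated in parallel. Its depth is therefore $L^{\OO(1)}$.
\end{proof}

\section{Proof for Theorem \ref{thm:main}}\label{app:main}
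A \emph{certified call} runs PDALGD, stops it if it exceeds the operation bound of Theorem~\ref{thm:one}, and otherwise tests \eqref{eq:cert} with $\OO(kN)$ operations. It repeats with fresh randomness until the test succeeds. Under Assumption~\ref{ass:warm}, the expected number of attempts is at most two.

\begin{algorithm}[ht]
\caption{Approximating OT by PDALGD}\label{alg:main}
\begin{algorithmic}[1]
\STATE $y\leftarrow0$;\quad $\Delta\leftarrow\|C\|_\infty$;\quad $R\leftarrow(k+1)\|C\|_\infty$.
\WHILE{$\Delta>\epsilon$}
\STATE Obtain $(X,\hat y)$ from a certified call to PDALGD$(C-A^Ty,R,\Delta)$.
\STATE $y\leftarrow y+\hat y$;\quad $\Delta\leftarrow\Delta/2$.
\STATE For each of the $k$ blocks in turn, raise every $y_a$ in the block by $\min_{e\ni a}(C-A^Ty)_e$.
\ENDWHILE
\STATE \textbf{Output:} $X$ and $y$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
We show that $c=C-A^Ty$ satisfies Assumption~\ref{ass:warm} at every call. This is clear for the first call. Every $X\in\U$ has $\ip{c}{X}=\ip{C}{X}-\ip{b}{y}$. So \eqref{eq:cert} implies that after Step~4,
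\begin{equation}\label{eq:inv}
A^Ty\leq C,\qquad \ip{C}{X}-\ip{b}{y}\leq\Delta .
\end{equation}
Step~5 preserves feasibility, because each entry contains exactly one coordinate of each block. It does not lower $\ip{b}{y}$. Hence \eqref{eq:inv} still holds, and the next reduced costs satisfy $c\geq0$ and $\OPT(c)\leq\Delta$.

We check that $c\leq R$. After its block is treated, each coordinate lies in an entry of reduced cost zero, and the later blocks leave such entries unchanged. Let $a,a'$ be in the same block. Choose $e\ni a'$ with $c_e=0$, and let $e'$ be $e$ with $a'$ replaced by $a$. Then
\[
0\leq c_{e'}-c_e=C_{e'}-C_e+y_{a'}-y_a .
\]
So $y$ varies by at most $\|C\|_\infty$ within each block. Comparing any entry with one of reduced cost zero now gives $c\leq(k+1)\|C\|_\infty=R$.

At termination $\Delta\leq\epsilon$, so \eqref{eq:inv} is the claimed guarantee. Let $\kappa=\|C\|_\infty/\epsilon$. There are $\lceil\log_2\kappa\rceil$ calls, each with $L=\OO(k\log n+\log\kappa)$. Their ratios $R/\Delta$ form a geometric sequence with sum at most $2(k+1)\kappa$. By Theorem~\ref{thm:one}, the expected number of operations is $\tO(N+D\kappa)$ and the expected depth is $\tO(\kappa)$. Since $N=n^k$ and $D\leq2n^{\lceil k/2\rceil}$, the theorem follows.
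\end{proof}

\section{Proof for Corollary \ref{cor:rational}}\label{app:cor}
We use the following result on flow rounding \cite{kp}. Given a fractional circulation in a network with $m$ arcs and arbitrary arc costs, one can round every arc's flow up or down to obtain an integral circulation of no larger cost, in $\OO(m\log m)$ time. Apply it to $MX$ for $X\in\U$, closed into a circulation by arcs carrying the integers $Mb_a$ and $M$. In $\OO(n^2\log n)$ time this yields an $X'\in\U$ of no larger cost whose entries are multiples of $1/M$.

\begin{proof}
Run Algorithm~\ref{alg:main} without Step~5. In Step~3, use $R=2M\Delta$ and the capped costs $c'_e=\min\{c_e,R\}$, where $c=C-A^Ty$. Suppose inductively that $c\geq0$ and $\OPT(c)\leq\Delta$. Then $c'$ satisfies Assumption~\ref{ass:warm}. The call returns $A^T\hat y\leq c'\leq c$, and by weak duality
\[
\ip{c'}{X}\leq\ip{b}{\hat y}+\Delta/2\leq3\Delta/2<R/M .
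\]
Let $X'$ be the rounding of $X$ with respect to $c'$. A nonzero entry of $X'$ is at least $1/M$, so $X'$ vanishes wherever $c'_e=R$. Therefore
\[
\ip{c}{X'}=\ip{c'}{X'}\leq\ip{b}{\hat y}+\Delta/2 .
\]
So \eqref{eq:inv} holds with $X'$ in place of $X$, and the induction continues. Only the existence of $X'$ is needed until the last call, where we compute and return it. Every call has $N=n^2$, $D=2n$, $T=\OO(M\log^2n)$ and $L=\OO(\log(nM))$. There are $\lceil\log_2(\|C\|_\infty/\epsilon)\rceil$ calls, and Theorem~\ref{thm:one} gives the stated bound.
\end{proof}

\end{document}
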